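# Lower Bounds for Newton's Method with Nonmonotone Line Search on Separable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the objective function must be allowed to rise if Newton's method is to remain fast on a sum of independent copies of one function. For a strictly convex quartic in $n$ variables and an explicit starting point, consider positive steps along exact Newton directions that keep $f_k\le\Lambda f_0$, with $1\le\Lambda\le n^{5/3}$. We prove that the least possible number of iterations is $n^{5/9+o(1)}\Lambda^{-1/3}$. For $\Lambda=1$, monotone steps attain this exponent, so no memory in the line search can lower it. Higher degrees give exponents arbitrarily close to one. For the separated Rosenbrock function, we take random starting blocks spread across the curve of singular Hessians. With high probability, every stepsize rule along exact Newton directions that keeps $f_k\le f_0$ needs $\Omega((n/\ln n)^{1/18})$ iterations, whereas unit steps need $O(\ln\ln n)$. The lower bounds apply to the truncated Newton method of Grippo, Lampariello, and Lucidi when its inner tolerances are sufficiently small.

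**Key Words.** Unconstrained optimization, Newton's method, nonmonotone line search, separable functions, lower bounds.

## 1. Introduction

We consider the problem
$$\min f(x),\qquad x\in R^n,$$
where $f$ is a sum of copies of a fixed polynomial, each acting on its own variables. We write $g$ and $H$ for the gradient and the Hessian matrix.

Algorithm TNNL of Ref. 1 joins a truncated Newton direction (Ref. 2) to the nonmonotone line search of Ref. 3. On the separated Rosenbrock function, it takes 11 iterations for $n=2$, $2000$, and $20000$. The authors of Ref. 1 recommend accurate Newton directions, modified as seldom as possible, with a nonmonotone rule that lets unit steps through.

In that experiment, all blocks start at the same point. When they start at different points, the pure Newton iteration still treats them independently, but a line search couples them through a common stepsize. We show that this coupling can cost a power of $n$, for any memory and any stepsize rule that stays in the initial level set. At every iteration, some block is close to a point where its Hessian is singular. That block forces a short step, and the step brings other blocks into the same position.

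Known complexity bounds for nonmonotone methods (Refs. 4–5) are upper bounds for gradient-related directions. Slow convergence of Newton's method as the tolerance decreases is shown in Ref. 6. Convergence to nonstationary points, caused by singular matrices or unsuitable stepsizes, is studied in Refs. 7–8. Those examples have fixed dimension.

Two earlier lower bounds do grow with $n$. Jarre (Ref. 9) obtains an exponential bound for descent paths on a function with coupled variables. Todd and Ye (Ref. 10) obtain a bound of order $n^{1/3}$ for long-step interior-point methods, which is the closest in spirit to ours. The speed of the pure Newton iteration on the two-dimensional Rosenbrock function has often been observed (see, e.g., Ref. 11). We know of no earlier result that determines the iteration count as a function of the permitted increase of $f$.

Section 2 relates the sequences that we study to Algorithm TNNL. Section 3 gives matching bounds for a convex family, and a linear lower bound under the forcing sequence of Ref. 1. Section 4 treats the Rosenbrock function. All statements about Algorithm TNNL concern runs in which its safeguards do not act. We make no claim for $n\to\infty$ with the safeguard thresholds held fixed.

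## 2. Newton Sequences

We study sequences
$$x_{k+1}=x_k+\alpha_kd_k,\qquad f_k\le\Lambda f_0,\tag{1}$$
where $\Lambda\ge1$ and $\min f=0$. The sequence is *exact* if $H_k$ is nonsingular and $H_kd_k=-g_k$. The stepsizes may be chosen with full knowledge of $f$ and $x_0$. Iterations are counted until $\|g_k\|\le\delta$, for a fixed $\delta\in(0,1)$. We set
$$\tau_k=\alpha_0+\dots+\alpha_{k-1}.$$
The letter $C$ denotes positive constants, not always the same, that are independent of $n$ and $\Lambda$. We assume exact arithmetic and take $n$ sufficiently large.

Algorithm TNNL applies conjugate gradients until the iterate $p$ satisfies
$$\|H_kp+g_k\|\le\eta_k\|g_k\|,\qquad \eta_k\le\theta/\max[k,1].\tag{2}$$
It then searches along whichever of $\pm p$ is a descent direction. Two safeguards can change this direction. One acts when a conjugate direction $s$ has $|s^TH_ks|$ below $\varepsilon\|s\|^2$, and the other when $|g_k^Tp|<c\|g_k\|^2$.

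The stepsize is the first member of a fixed geometric sequence for which
$$f_{k+1}\le\max_{0\le j\le m(k)}f_{k-j}+\gamma\alpha_kg_k^Td_k,\qquad m(k)\le M.\tag{3}$$
Thus (1) holds with $\Lambda=1$ for every $M$. A reversed direction can be regarded as a negative stepsize.

**Lemma 2.1.** Let $f$ be a polynomial with a minimizer $x^*$ at which $H$ is positive definite. Let $V$ be a subspace containing $x^*$, and let $K\ge1$. For almost every $x_0\in V$, the first $K$ iterations of Algorithm TNNL have the following properties, with thresholds that may depend on $x_0$ and $K$:

(a) for given $\theta$, no safeguard acts if $\varepsilon$ and $c$ are small enough;

(b) the sequence is exact, with signed stepsizes, if $\theta,\varepsilon,c$ are all small enough.

**Proof.** Run the algorithm without safeguards, taking $\theta=0$ for (b). There are countably many possibilities for the inner iteration counts, signs, and stepsizes. Once these are fixed, the computed vectors are rational functions of $x_0\in V$.

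Consider the first quantity that vanishes among $\det H_k$, $g_k^Tp$, and $s^TH_ks$ with $s\ne0$. It is not identically zero. Indeed, the same recursion started at a generic point near $x^*$ stays where $H$ is positive definite, and there these quantities are nonzero. Hence such a zero occurs only for $x_0$ in a null set.

For any other $x_0$, the $K$ iterations involve finitely many nonzero test quantities and nonzero relative residuals. It suffices to take the parameters below all of them. □

## 3. A Strictly Convex Family

Fix an odd integer $q\ge3$, and set
$$\nu=1-1/q,\qquad \kappa=q-1/q=(q+1)\nu,\qquad \omega=(\kappa-1)/q=1-1/q-1/q^2.$$
For $q=3$, we have $\omega=5/9$.

**Problem 3.1.** Separated Power Function:
$$f(x)=\sum_{i=1}^n\varphi(x^i),\qquad \varphi(t)=\frac{t^{q+1}+q}{q+1}+t,$$
$$x^*=[-1,\dots,-1]^T,\qquad f(x^*)=0.$$

This function is strictly convex, and $H(x^*)=qI$. We shall often use the inequality
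$$\sum_i|x^i|^{q+1}\le C(f(x)+n).\tag{4}$$

For a coordinate $t$, write $u=t^q$. If $\rho$ is the corresponding component of $Hd+g$, a step of length $\alpha$ gives
$$t'=t-\frac{\alpha(1+u-\rho)}{q|u|^\nu}=\Big(1-\frac\alpha q\Big)t-\frac{\alpha(1-\rho)}{q|u|^\nu}.\tag{5}$$
For $u>0$ and $\rho=0$, the positive part of $u'=(t')^q$ is
$$\Phi_\alpha(u)=u\max[1-a,0]^q,\qquad a=\frac{\alpha(1+u)}{qu}.$$
We set $\Phi_\alpha(0)=0$ and $\Psi_k=\Phi_{\alpha_{k-1}}\circ\dots\circ\Phi_{\alpha_0}$.

**Lemma 3.1.** Let $0<\alpha\le1/2$ and $\rho=0$. Then:

(a) $\Phi_\alpha$ is nondecreasing and 1-Lipschitz, and $u-\alpha(1+u)\le\Phi_\alpha(u)\le u$;

(b) if $0<u\le2$ and $u'>0$, then $u-u'\ge\alpha/q$ and
$$\Phi_\alpha'(u)\ge(1-\alpha)(u'/u)^{\min[\nu,\,3\alpha/u]};$$

(c) if $u<0$, then $u'<0$ and $|u'|-1\ge(1-\alpha)(|u|-1)$.

**Proof.** Where $a<1$, we have
$$\Phi_\alpha'(u)=(1-a)^{q-1}(1+(q-1)a-\alpha).$$
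This lies between $(1-\alpha)\chi(a)$ and $\chi(a)$, where $\chi(a)=(1-a)^{q-1}(1+(q-1)a)$. Since
$$(\ln\chi)'(a)=-\frac{q(q-1)a}{(1-a)(1+(q-1)a)},$$
we obtain $(1-a)^{q(q-1)a}\le\chi(a)\le1$. Also, $\chi(a)\ge(1-a)^{q-1}$.

The assertions on the derivative follow from $u'/u=(1-a)^q$ and, in (b), from $(q-1)a\le3\alpha/u$. Moreover, $u-u'\ge ua\ge\alpha/q$. The remaining inequalities follow from (5) and Bernoulli's inequality. □

We can now prove the lower bound, which allows small errors in the direction.

**Theorem 3.1.** Consider a sequence (1) for Problem 3.1, with positive stepsizes and $x_0\in[-2,2]^n$. Assume that, for some $\Delta\le1/4$:

(i) every closed subinterval of $[0,1]$ of length $\Delta$ contains one of the numbers $(x_0^i)^q$;

(ii) $\|H_kd_k+g_k\|_\infty\le\Delta$ for all $k$.

Then, the number of iterations is at least $C^{-1}(\Lambda n\Delta^\kappa)^{-1/q}$, where $C$ depends only on $q$.

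**Proof.** By (ii), no coordinate is zero when a step is taken. By (5), for $\alpha\le1$, a negative coordinate stays negative and satisfies
$$|t'|\ge(1-\alpha/q)|t|.\tag{6}$$
A positive coordinate $t$ decreases, and $\max[\cdot,0]^q$ has Lipschitz constant $qt^{q-1}$ on $(-\infty,t]$. Hence $\max[u',0]$ differs from $\Phi_\alpha(u)$ by at most $\alpha\Delta$.

Suppose that $\tau_k\le1/4$. By Lemma 3.1(a), for a coordinate with initial value $u_0>0$, the positive part of $u$ at iteration $k$ is within $\Delta/4$ of $\Psi_k(u_0)$. The map $\Psi_k$ is nondecreasing and 1-Lipschitz, with $\Psi_k(0)=0$ and $\Psi_k(1)\ge1/2$. The preimage of $[\Delta,2\Delta]$ therefore contains a subinterval of $[0,1]$ of length $\Delta$.

By (i), some coordinate $i(k)$ has $0<u\le3\Delta$ at iteration $k$. Thus $\|g_k\|>1$, and (5) gives
$$x_{k+1}^{i(k)}\le1-R_k,\qquad R_k=\frac{\alpha_k}{4q\Delta^\nu}.$$

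Let $K$ be the first index with $\tau_K>1/4$. The method cannot stop before iteration $K$, and it never stops if there is no such index.

Consider the indices $k<K$ with $R_k\ge2$. The corresponding coordinates $i(k)$ are distinct, since each becomes negative at iteration $k+1$. For $k\le K-2$, (6) gives $|x_{K-1}^{i(k)}|\ge R_k/4$. Applying (4) at $x_{K-1}$ and at $x_K$, we get
$$\sum_{k<K,\ R_k\ge2}R_k^{q+1}\le C\Lambda n.$$
By Hölder's inequality,
$$\frac{\Delta^{-\nu}}{16q}<\sum_{k<K}R_k\le2K+K^{q/(q+1)}(C\Lambda n)^{1/(q+1)}.$$
If $K\le n$, the first term on the right is absorbed by the second, and the assertion follows. If $K>n$, it holds because (i) forces $\Delta\ge1/(n+1)$. □

**Corollary 3.1.** Let $x_0$ be uniform on $[-2,2]^n$. With probability at least $1-C/n$:

(a) every sequence with $\alpha_k>0$, $f_k\le f_0$, and $\|H_kd_k+g_k\|\le n^{-2}\|g_k\|$ needs at least $n^\omega/(C\ln n)$ iterations;

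(b) the pure Newton iteration needs at most $C\ln n$ iterations.

**Proof.** With the stated probability, (i) holds for $\Delta=C\ln n/n$. By (4), $\|g_k\|\le Cn^{q/(q+1)}$, so (ii) also holds. This proves (a).

On $t>0$, the pure Newton map has derivative at least $2/3$, and it lowers $u$ by at least $1/q$ as long as $u$ stays positive. Hence, almost surely, each coordinate becomes negative within $C$ steps. Its iterates, up to and including the first negative one, have densities bounded by $C$.

With probability at least $1-C/n$, all these iterates have modulus at least $n^{-2}$. By (5), the next iterate then lies in $[-n^C,-1]$. From there on, $|t|-1$ is multiplied by at most $1-1/q$ at each step. This proves (b). □

Assertion (a) covers Algorithm TNNL with any $M$ and with $\theta\le n^{-2}$, as long as no safeguard acts.

We next show that Theorem 3.1 is sharp in both $n$ and $\Lambda$. Define the starting point $\bar x$ by
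$$(\bar x^i)^q=-2+(4i-1)/n,\qquad i=1,\dots,n.$$
A long step crowds the coordinates near zero, and so it obstructs the next long step. A slowly decreasing sequence of steps disperses them again, but each of those steps needs the same preparation on a smaller scale. This leads to a recursive schedule. Recursive stepsize schedules are used for a different purpose in Ref. 12.

We first show how a single step can avoid the singularity.

**Lemma 3.2.** Let $0<b\le1/2$. Suppose that no coordinate is zero, and let $m$ be the number of coordinates with $0<u\le b$. Then, some exact step with $\alpha\in[b/2,b]$ gives
$$|u'|\ge b/[C(m+1)^q]$$
for all coordinates.

**Proof.** If $u<0$, Lemma 3.1(c) gives $|u'|\ge\alpha$. If $u>b$, then $a\le2/3$, so $u'\ge b/3^q$. If $0<u\le b$, set $\alpha^*=qu/(1+u)$. Then
$$|u'|=u\,|1-\alpha/\alpha^*|^q\ge|\alpha-\alpha^*|^q/(q^qb^{q-1}).$$
Some $\alpha\in[b/2,b]$ has distance at least $b/[4(m+1)]$ from all $m$ values $\alpha^*$. □

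Let $\ell=\ln n$ and $1/n<A\le1/\ell$. Define
$$y_0=1/2,\qquad y_{r+1}=y_r^{q/\kappa}.$$
Let $D$ be the first index with $y_D\le n^{-q(2+(q+1)\kappa)}$. Then $D\le C\ln\ell$ and $y_D\ge n^{-C}$.

**Nested Stepsize Procedure NS($r$)**

*Data.* The current point and a level $r\in\{0,\dots,D\}$.

*Step 1.* Set $b=y_rA$.

*Step 2.* If $r<D$, execute NS($r+1$).

*Step 3.* Take an exact step with $\alpha\in[b/2,b]$ chosen by Lemma 3.2.

*Step 4.* If $b\le y_r/n$, return. Otherwise, replace $b$ by $(1-1/\ell)b$ and go to Step 2.

Each call performs its own Step 3 at most $\ell^2+1$ times. Thus NS(0), with its inner calls, takes at most $\exp(C(\ln\ell)^2)$ steps.

**Lemma 3.3.** Start at $\bar x$ and execute NS(0) repeatedly. If a call of NS($r$) ends at an iteration $k$ with $\tau_k\le2q+3$, then
$$\sum_i|x_k^i|^{-q\kappa}\le\ell^C(n/y_r)^\kappa.\tag{7}$$

**Proof.** Write $y=y_r$, $B=y/n$, $T=yA$, and $w_l=\tau_k-\tau_l$. Let the call begin at iteration $k_0$, so that $w_{k_0}\ge T/2$.

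A step $l\in[k_0,k)$ belongs to a loop that is completed by iteration $k$. If $b$ is the current value in that loop, its current and remaining values sum to at least $\ell(b-B)$. Therefore,
$$\alpha_l\le2w_l/\ell+B,\qquad k_0\le l<k.\tag{8}$$

Fix $U\in[B,1/2]$. Set $W=\ell U$ if $\ell U\le T/4$ (the first case), and $W=\ell(U+A)$ otherwise (the second case). We claim that, for every $j\le k$ with $w_j\le W$,
$$\#\{i:0<(x_j^i)^q\le4W\}\le C\ell^2U/B.\tag{9}$$

To prove this, consider an orbit $u_l=\Psi_l(u_0)$ with $0<u_0\le2$ and $0<u_j\le4W$. We bound $\Psi_j'(u_0)$ from below by Lemma 3.1(b). The factors $1-\alpha_l$ have product at least $1/C$. We divide the other factors into three classes.

(A) Steps with $u_l\le4W$. Their ratios $u_{l+1}/u_l$ telescope, so they contribute at least $(u_j/4W)^\nu$.

(B) Steps with $u_l>4W$ and either $l\ge k_0$ or $u_l\ge\ell A$. Lemma 3.1(b) gives $w_l\le W+qu_l$. By (8), or by $\alpha_l\le A$, we get $\alpha_l\le Cu_l/\ell$. In particular, $u_{l+1}\ge u_l/2\ge2W$. The ratios of this class therefore have product at least $n^{-C}$, and their exponents are at most $C/\ell$. They contribute at least $1/C$.

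(C) Steps with $l<k_0$ and $4W<u_l<\ell A$. These occur only in the first case. There $\tau_j-\tau_{k_0}\ge T/4$, and so $u_{k_0}\ge T/(4q)$. They contribute at least $y/(4q\ell)$.

Now integrate $1/\Psi_j'$ with respect to $u_j$, using $\nu<1$. The initial values under consideration form an interval of length at most $C\ell W/y$ in the first case, and at most $CW$ in the second. In the second case, $A<4\ell U/y$. Both lengths are thus at most $C\ell^2U/y$. Since the initial values have spacing $4/n$, (9) follows.

Next, we count the negative coordinates with $|u|\le U$ at iteration $k$. Let $j$ be the last index with $w_j\ge2U$, or $j=0$ if there is none. In the second case, $w_j\le2U+A\le W$. In the first case, $j\ge k_0$, and (8) gives $w_j\le6U\le W$.

A coordinate that is positive at $j$ and negative at $k$ has $u\le3w_j$ at $j$, so it is counted by (9). A coordinate that is negative at $j$ has $|u|\ge1-e^{-w_j}$ at $k$, by Lemma 3.1(c). This exceeds $U$ if $w_j\ge2U$. Otherwise $j=0$, and such a coordinate can have $|u|\le U$ at $k$ only if it started with $|u|\le U$. At most $1+nU$ coordinates do so.

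Adding the positive coordinates, by (9) with $j=k$, we obtain
$$\#\{i:|x_k^i|^q\le U\}\le C\ell^2U/B,\qquad U\ge B,\tag{10}$$
the range $U>1/2$ being trivial.

Finally, the last step of the call has $b\in[B/2,B]$. By (9) with $j=k-1$ and $U=B$, it has $m\le C\ell^2$ in Lemma 3.2. Hence $|x_k^i|^q\ge B/\ell^C$ for all $i$. Summing (10) over dyadic values of $U$, and using $\kappa>1$, gives (7). □

**Theorem 3.2.** For Problem 3.1 and $1\le\Lambda\le n^{q\omega}$, let $K(n,\Lambda)$ be the least number of iterations of an exact sequence (1) with positive stepsizes and $x_0=\bar x$. Then,
$$C^{-1}n^\omega\Lambda^{-1/q}\le K(n,\Lambda)\le n^\omega\Lambda^{-1/q}\exp\big(C(\ln\ln n)^2\big).$$
For $\Lambda=1$, the upper bound is achieved by stepsizes in $(0,1]$ that satisfy the monotone Armijo condition for every $\gamma\le1/2$.

**Proof.** The lower bound is Theorem 3.1 with $\Delta=4/n$. For the upper bound, it suffices to treat $\Lambda=1$ and $\Lambda\ge2$.

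Take $A=\ell^{-C_1}n^{-\omega}\Lambda^{1/q}$, with $C_1$ a large constant. Repeat NS(0), and interrupt it as soon as $\tau_k\ge2q+2$. Each complete call adds at least $A/4$ to $\tau_k$, so the number of steps is within the stated bound.

We first check that every step satisfies
$$\alpha_k^q\sum_i|x_k^i|^{-q\kappa}\le\Lambda n/\ell.\tag{11}$$
A step of level $r<D$ immediately follows a call of NS($r+1$). By (7) and $y_r^q=y_{r+1}^\kappa$, the left side of (11) is at most $\ell^CA^qn^\kappa$. This gives (11) for large $C_1$. Before a step of level $D$, we have $|x_k^i|^q\ge y_D/(Cn^{q+1})$, by Lemma 3.2 with $m\le n$, or directly if $k=0$. The left side is then at most $Cy_D^{1/q}n^{1+(q+1)\kappa}\le1$.

Taylor's formula gives
$$\varphi(t+z)\le\varphi(t)+\varphi'(t)z+C(t^{q-1}z^2+z^{q+1}).\tag{12}$$
A component $d$ of the Newton direction satisfies
$$qt^{q-1}d^2=|\varphi'(t)d|,\qquad d^{q+1}\le C(t^{q+1}+|t|^{-q\kappa}).$$
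Using (4), (11), and $\alpha_k\le1/\ell$, we obtain
$$f_{k+1}\le f_k-\alpha_k(1-C/\ell)|g_k^Td_k|+C\alpha_k(f_k+\Lambda n)/\ell.\tag{13}$$

Note that $n/C\le f_0\le Cn$. If $\Lambda\ge2$, induction on (13) gives $f_k\le f_0+C\Lambda f_0/\ell\le\Lambda f_0$.

Now let $\Lambda=1$. At least $n/9$ coordinates start with $u\le-3/2$, and by Lemma 3.1(c) they keep $|u|\ge1+1/C$. Hence
$$|g_k^Td_k|=\sum(1+u)^2/(q|u|^\nu)\ge n/C.$$
By induction, (13) gives $f_{k+1}\le f_k-\frac12\alpha_k|g_k^Td_k|$.

By Lemma 3.1(b), all coordinates are negative once $\tau_k\ge2q$. By Lemma 3.1(c), they satisfy $u\le-1/2$ when the procedure is interrupted, and they remain in that half-line. There, $|d|\le C|t|$ and $|\varphi'd|=(\varphi')^2/\varphi''\ge\varphi/C$.

By (12), a small constant stepsize now satisfies Armijo's condition with $\gamma=1/2$ and reduces $f$ by a constant factor. A further $C\ln n$ steps give $\|g_k\|\le\delta$. □

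Corollary 3.1 requires $\theta$ to decrease with $n$. For specially chosen starting points, the value used in Ref. 1 is already small enough.

**Proposition 3.1.** Let $q=3$ and $\theta\le10^{-3}$. There is $x_0\in(0,1/5)^n$ from which Algorithm TNNL, with any $M$ and with sufficiently small $\varepsilon$ and $c$, needs at least $K=\lfloor0.97n\rfloor$ iterations on Problem 3.1.

**Proof.** For $0\le k<K$, let
$$m_k=\lceil42n(\theta/\max[k,1])^{4/3}\rceil.$$
These numbers sum to at most $K+0.021n\le n$. Form groups of $m_k$ coordinates, and add the unused coordinates to group 0. Start group $k$ at $t_k$, where
$$0<t_0<\dots<t_{K-1}<1/5,\qquad t_k^2<t_{k+1}^3/(C_2n^2),$$
and $C_2$ is a large constant. These conditions are open, so by Lemma 2.1(a) we may assume that no safeguard acts. Conjugate gradients preserve the equality of coordinates within a group.

We show by induction that, at iteration $k$, each group $j\ge k$ is within $kt_j/(2n)$ of $t_j$. This implies $\|g_k\|>1$ for $k<K$.

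Since $t^4\le8\varphi(t)+2$ and $f_0\le n$, every iterate satisfies $\sum_i(x^i)^4\le10n$. The groups before $k$ have size at least $m_k$, so $(x_k^i)^2\le(10n/m_k)^{1/2}$ for all $i$. Hence
$$\|g_k\|^2\le2n+2\sum_i(x_k^i)^6\le66n^{3/2}m_k^{-1/2}.$$
By (2), the squared residual is at most $m_k/4$. On group $k$, this gives $|\rho|\le1/2$, and so $|d|\ge1/(24t_k^2)$. As the next iterate has coordinates bounded by $(10n)^{1/4}$, we get $\alpha_k\le Cn^{1/4}t_k^2$.

On a group $j>k$, we have $|d|\le C\sqrt n/t_j^2$. This group moves by at most $Cnt_k^2/t_j^2$, which is below $t_j/(2n)$ for large $C_2$. □

The threshold $\varepsilon$ required in Proposition 3.1 is extremely small, since the starting point is extremely close to the singular set.

## 4. Separated Rosenbrock Function

**Problem 4.1.** Separated Rosenbrock Function (Problem 3.4 of Ref. 1):
$$f(x)=\sum_{i=1}^{n/2}\big[100(b_i-a_i^2)^2+(1-a_i)^2\big],\qquad (a_i,b_i)=(x^{2i-1},x^{2i}),$$
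$$x^*=[1,\dots,1]^T,\qquad f(x^*)=0.$$

For one block, set
$$v=\sqrt{200}\,(1-a),\qquad z=200(b-a^2),\qquad y=z-1,\qquad h=v/y.$$
The block contributes $(z^2+2v^2)/400$ to $f$, and $\partial f/\partial b=z$. Its Hessian has determinant $-400y$, so it is singular on the parabola $b=a^2+1/200$.

The Newton equations give $d_a=-(1-a)/y$ and $d_b=2ad_a-(b-a^2)$. An exact step is therefore the map $T_\alpha$ defined by
$$v'=v+\alpha h,\qquad z'=(1-\alpha)z-\alpha^2h^2.\tag{14}$$

The ordering argument of Theorem 3.1 is not available in two variables. It is replaced by a measure that no step can expand by more than the factor $(1-\alpha)^3$, whatever the sign of $\alpha$. Let
$$Q=\{v>0,\ y>0\},\qquad d\mu=vy^2\,dv\,dy.$$

**Lemma 4.1.** Let $\alpha<1$. Every point of $Q$ has exactly one preimage in $Q$ under $T_\alpha$. The resulting map $S_\alpha:Q\to Q$ satisfies
$$\mu(S_\alpha E)\ge(1-\alpha)^{-3}\mu(E)$$
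for all measurable $E\subset Q$.

**Proof.** By (14), a preimage of $(v',y')$ is determined by
$$y=\frac{y'+\alpha+\alpha^2h^2}{1-\alpha},\qquad h(\alpha^2h^2+y'+2\alpha-\alpha^2)=(1-\alpha)v'.$$
The second equation has exactly one positive root $h$. The corresponding $y$ is positive, by the first equation if $\alpha\ge0$, and by $y=v'/h-\alpha$ if $\alpha<0$.

At the preimage, put $\lambda=\alpha/y$ and $\beta=\alpha^2h^2/y$. Then
$$v'/v=1+\lambda,\qquad y'/y=1-\alpha-\lambda-\beta,$$
$$J:=\det\frac{\partial(v',y')}{\partial(v,y)}=(1+\lambda)(1-\alpha)+2\beta.$$
The four positive numbers $(1-\alpha)v'/v$, $y'/y$, $y'/y$, and $J$ have sum
$$4(1-\alpha)-2\alpha^2/y\le4(1-\alpha).$$
By the arithmetic-geometric mean inequality, $v'(y')^2J\le(1-\alpha)^3vy^2$. A change of variables completes the proof. □

Since the stepsizes may depend on the starting point, we need estimates that hold for all stepsizes at once. We use two known facts.

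(F1) Suppose that a family of sets has $K$ real parameters, and that membership can be decided by $O(K)$ arithmetic operations and comparisons. Then, its Vapnik–Chervonenkis dimension is $O(K^2)$ (Ref. 13).

(F2) Take $m$ independent samples and a family of Vapnik–Chervonenkis dimension $V$. Except with probability at most $4(2m+1)^Ve^{-mp/16}$, every set of the family that has probability at least $p$ contains at least $mp/2$ samples. This is Vapnik's relative deviation inequality (Ref. 14), combined with Sauer's lemma.

**Theorem 4.1.** Let the starting blocks in Problem 4.1 be independent, with a common density of bounded support. Assume that this density is bounded away from zero on some disc centered on the parabola $b=a^2+1/200$. Then, with constants depending on the density:

(a) with probability at least $1-1/n$, every exact sequence with real stepsizes and $f_k\le f_0$ needs at least $C^{-1}(n/\ln n)^{1/18}$ iterations;

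(b) almost surely, the pure Newton iteration needs at most $C\ln\ln n$ iterations.

**Proof.** (a) The change of variables has constant Jacobian, and (14) is symmetric under $v\to-v$. We may thus assume that the density of $(v,y)$ is at least $1/C$ on
$$R=[\bar v-2r,\bar v+2r]\times(0,r],\qquad \bar v>2r>0.$$
We shall choose small constants $\zeta_1,\zeta_2,\zeta_3$, in this order. Set
$$K=\lfloor\zeta_3(n/\ln n)^{1/18}\rfloor,\qquad A=\zeta_1K^{-2},\qquad t=\zeta_2K^{-6},$$
$$E=[\bar v-r,\bar v+r]\times(0,t].$$

First, fix $k\le K$ and stepsizes with $|\alpha_j|\le A$ for $j<k$. Follow a point $(v_k,y_k)\in E$ backward by Lemma 4.1, and put
$$D_j=\sum_{l=j}^{k-1}(\alpha_lh_l)^2.$$
By (14) and the Cauchy–Schwarz inequality,
$$|v_j-v_k|\le\sqrt{KD_0},\qquad (1-KA)(z_k+D_j)\le z_j\le(1+2KA)(z_k+D_j).$$
In particular,
$$y_j\ge D_j/2-KA,\qquad y_0\le2(t+D_0+KA).\tag{15}$$
Whenever $D_j\ge4KA$, we have $y_j\ge D_j/4$, and therefore
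$$D_j^3-D_{j+1}^3\le3D_j^2(\alpha_jv_j/y_j)^2\le48A^2v_j^2.$$
Summing, we find that $X=KD_0$ satisfies
$$X^3\le64\zeta_1^3+48\zeta_1^2(\bar v+r+\sqrt X)^2.$$
For small $\zeta_1$, this forces $X\le r^2$.

By (15), the preimage of $E$ then lies in $R$ and has $y_0\le C/K$. By Lemma 4.1, its $\mu$-measure is at least $t^3/C$. Since $vy^2\le C/K^2$ on this set, a given block is in $E$ at iteration $k$ with probability at least
$$p=K^2t^3/C.$$

Consider now the sets of starting blocks that are carried into $E$ by $K$ given steps. Shorter sequences are included by adding zero steps. By (14) and (F1), this family has dimension at most $CK^2$. Also, $nt^3\ge\zeta_2^3\zeta_3^{-18}\ln n$. For small $\zeta_3$, (F2) shows that the following statement holds with probability at least $1-1/n$:

(P) For all $k\le K$ and all $\alpha_0,\dots,\alpha_{k-1}\in[-A,A]$, at least $np/4$ blocks lie in $E$ at iteration $k$.

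Assume (P), and take any sequence as in (a). Suppose that $k\le K$ and $|\alpha_j|\le A$ for all $j<k$. The blocks in $E$ have $z>1$, so $\|g_k\|>1$. They also have $h\ge r/t$.

The sum of $z^2$ over all blocks is at most $400f_0\le Cn$, both at $x_k$ and at $x_{k+1}$. Hence (14) gives
$$\frac{np}4\,\alpha_k^4\Big(\frac rt\Big)^4\le\sum_{\rm blocks}\big[(1-\alpha_k)z-z'\big]^2\le C(1+\alpha_k^2)n.$$
It follows that
$$\alpha_k^4/(1+\alpha_k^2)\le Ct/K^2=C\zeta_2K^{-8}.$$
For small $\zeta_2$, the right side is at most $A^4/2$, and so $|\alpha_k|\le A$. By induction, $\|g_k\|>1$ for all $k\le K$.

(b) Almost surely, no block starts with $y=0$. With unit steps, $z_1=-h_0^2$. For $k\ge1$, we have $z_k\le0$ and
$$|v_{k+1}|=\frac{|v_k||z_k|}{1+|z_k|},\qquad |z_{k+1}|=\frac{v_k^2}{(1+|z_k|)^2}.$$
Since $v_0$ is bounded, $|v_1|=|v_0+h_0|\le C(1+h_0^2)^{1/2}$. Hence $|z_2|\le C/(1+h_0^2)$ and $|v_3|\le|v_1||z_2|\le C$, however large $h_0$ is. For $k\ge3$,
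$$|z_{k+1}|\le v_k^2,\qquad |v_{k+2}|\le|v_k|^3/(1+v_k^2).$$
Thus $|v_k|\le1/2$ after $C$ steps, and from then on $|v_{k+2}|\le|v_k|^3$. After $C\ln\ln n$ steps, the gradient of every block has norm at most $\delta/\sqrt n$. □

The hypothesis holds for the uniform distribution on $[-2,2]^n$. It also holds when each coordinate of the standard point $[-1.2,1,\dots,-1.2,1]^T$ is perturbed independently and uniformly in $[-1/2,1/2]$. Since negative stepsizes are allowed, Lemma 2.1(b) shows that (a) covers Algorithm TNNL, including its reversal of the Newton direction, for sufficiently small $\theta,\varepsilon,c$.

## 5. Conclusions

The results place the following limits on the indications given in Ref. 1.

(i) The constant iteration count on the separated Rosenbrock function depends on the starting point. From the random points of Theorem 4.1, every line search along exact Newton directions that stays in the initial level set needs a power of $n$ iterations, while unit steps need $O(\ln\ln n)$. We do not claim that the exponent $1/18$ is sharp.

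(ii) A longer memory cannot remove this effect. On the quartic of Problem 3.1, started at $\bar x$, the best monotone stepsizes and the best stepsizes with unlimited memory have the same exponent $5/9$. Saving a factor $s$ in iterations requires letting $f$ rise by a factor $s^3$, up to terms $n^{o(1)}$. A polylogarithmic count requires a rise by $n^{5/3-o(1)}$, whereas rule (3) permits no rise above $f_0$.

(iii) In these examples, a method that stays in the initial level set can be fast only by departing from the accurate Newton direction, for instance by truncating early, regularizing, or using separate stepsizes for the blocks. The behavior of Algorithm TNNL from random starting points, with $\theta,\varepsilon,c$ all fixed and $n\to\infty$, is not determined here.
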